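# Strong stationarity for the control of viscous damage models with fatigue via exact penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong stationarity theorems of L. Betz for two viscous damage models with fatigue. A residual estimate turns local optimality into a penalized inequality. Testing this inequality twice yields the whole optimality system, including the regularity of the multiplier. No smoothing is needed, and the objective only has to be Fréchet differentiable. The same estimate gives the well-posedness and the Hadamard directional differentiability for general viscous history-dependent evolutionary variational inequalities.

**Key words.** strong stationarity, exact penalization, history-dependent evolutionary VIs, viscous damage, fatigue

**AMS subject classifications.** 34G25, 49J40, 49K21, 74R99

## 1. Introduction

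Viscous evolutionary variational inequalities (EVIs) with memory occur in contact mechanics [13] and in models of fatigue [1]. Their solution maps are in general not Gâteaux differentiable. In optimal control, one therefore looks for *strong stationarity*. This means an adjoint system that is equivalent to B-stationarity, the nonnegativity of the directional derivative of the reduced objective. The subject goes back to Mignot [11]; for evolution problems see [2, 6, 10].

Betz [4] obtained such systems for a single-field and a two-field damage model with fatigue. Her proof applies an abstract theorem from [2], after verifying its hypotheses on the linearized state equation and on the regularity of the multiplier. For the two-field model, this regularity is the delicate point [4, Lemma 4.14, Remark 4.15]. It is obtained by arguments from [2, 3]: one smooths the state equation, approximates the minimizer by minimizers of the smoothed problems, bounds their adjoint states and passes to the limit.

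This paper gives a self-contained proof of both strong stationarity theorems and their converses [4, Theorems 4.9, 4.10, 4.16, 4.18]. The simplifications are the following.

- Necessity comes from one penalized inequality, in which state and control vary independently. It does not require solving a linearized equation or differentiating the solution map.
- The multiplier is produced directly in the correct space. For the two-field model, this is achieved by absorbing the elliptic equation into the control operator.
- The smoothing procedure disappears. So do the assumptions of [4, Assumption 4.13] that the objective be continuously differentiable and Lipschitz on bounded sets.

The individual tools are known. Exact penalization is Clarke's principle [7, Proposition 2.4.3]; see [8] for its use with differential equations. Obtaining a multiplier from a Lipschitz bound and density is Mignot's idea [11]. It also appears in [6], in [15, Theorem 6.1] and, for the single-field model, in [4]. Our second test is an explicit form of the surjectivity argument of [2, 10]. The weighted norm is Bielecki's [5], and related fixed-point arguments for sensitivity can be found in [14, 16]. Our contribution is to combine these tools so that the steps listed above become unnecessary.

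Section 2 contains the abstract argument. Section 3, which is not needed afterwards, recovers the results of [4] on general history-dependent EVIs. Section 4 treats the two damage models.

**Notation.** All spaces are real, and $T>0$ is fixed. For a Banach space $E$ we write $\mathbf E:=L^2(0,T;E)$. Throughout, $Y$ is a Hilbert space, and $\mathbf Y^*=L^2(0,T;Y^*)$ is the dual of $\mathbf Y$. Dual pairings are denoted by $\langle\cdot,\cdot\rangle$. The spaces $H^1_0(0,T;E)$ and $H^1_T(0,T;E)$ consist of the $H^1$ functions vanishing at $0$ and at $T$, respectively. We set
$$W:=H^1_0(0,T;Y),\qquad \|y\|_W:=\|\dot y\|_{\mathbf Y},$$
so that $\|y\|_{\mathbf Y}\le T\|y\|_W$. For a set $M$, we denote the polar cone by $M^\circ$, the convex indicator function by $I_M$, the characteristic function by $\chi_M$ and the metric projection by $P_M$. The annihilator of $a$ is $a^\perp$, and $v^\pm:=\max(\pm v,0)$.

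We call $G:\mathbf Y\to\mathbf E$ *causally Lipschitz* with constant $L$ if, for all $y_1,y_2\in\mathbf Y$ and a.e. $t$,
$$\|G(y_1)(t)-G(y_2)(t)\|_E\le L\Big(\|y_1(t)-y_2(t)\|_Y+\int_0^t\|y_1-y_2\|_Y\,ds\Big).$$

We use two elementary facts about a Lipschitz map $\phi$.

- If $\phi$ is directionally differentiable at $x$, then $\phi'(x;\cdot)$ has the same Lipschitz constant. Moreover, $(\phi(x+\tau h_\tau)-\phi(x))/\tau\to\phi'(x;h)$ whenever $\tau\searrow0$ and $h_\tau\to h$. This is Hadamard directional differentiability, and it gives the chain rule with $\phi$ as the outer map.
- By dominated convergence, the Nemytskii operator of $\phi$ between $L^2$ spaces is directionally differentiable at $x(\cdot)$ if $\phi$ is so at $x(t)$ for a.e. $t$. We denote this operator by $\phi$ as well.

## 2. An abstract strong stationarity result

We consider the problem
$$\min_{\ell\in U}\ J(y,\ell)\quad\text{s.t.}\quad \dot y=f\big(G(y)+B\ell\big),\quad y\in W. \tag{2.1}$$

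**Assumption 2.1.**

1. $Y$ is a separable Hilbert space and $U$ is a Banach space.
2. $f:Y^*\to Y$ is directionally differentiable and Lipschitz with constant $L_f$.
3. $G:\mathbf Y\to\mathbf Y^*$ is causally Lipschitz and Gâteaux differentiable.
4. $B:U\to\mathbf Y^*$ is linear and bounded, with dense range.
5. $J:\mathbf Y\times U\to\mathbb R$ is Fréchet differentiable.

The next two lemmas hold in any Hilbert space $Y$.

**Lemma 2.2 (Residual estimate).** *Let $N:\mathbf Y\to\mathbf Y$ be causally Lipschitz with constant $L$. Then $\dot y=N(y)$ has exactly one solution $y_*\in W$, and there is $c=c(L,T)$ such that*
$$\|y_*-y\|_W\le c\,\|\dot y-N(y)\|_{\mathbf Y}\qquad\forall\,y\in W. \tag{2.2}$$

*Proof.* Put $\gamma:=\max(1,4L)$ and $|x|:=\|e^{-\gamma t}x\|_{L^2}$. By Young's convolution inequality, $x\mapsto\int_0^\cdot x$ has norm at most $1/\gamma$ with respect to $|\cdot|$. Hence $\Gamma(x):=N(\int_0^\cdot x)$ is a contraction on $(\mathbf Y,|\cdot|)$ with constant $L(\gamma^{-1}+\gamma^{-2})\le\frac12$. Its unique fixed point $\dot y_*$ satisfies
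$$|\dot y_*-\dot y|\le\tfrac12|\dot y_*-\dot y|+|\Gamma(\dot y)-\dot y|.$$
This gives (2.2) with $c=2e^{\gamma T}$. ∎

**Lemma 2.3 (Control-to-state map).** *Let $U$ be a Banach space and let $N:\mathbf Y\times U\to\mathbf Y$ be Lipschitz. Suppose that all maps $N(\cdot,\ell)$ are causally Lipschitz with the same constant, and let $S(\ell)\in W$ solve $\dot y=N(y,\ell)$.*

1. *$S:U\to W$ is Lipschitz.*
2. *Let $\bar y=S(\bar\ell)$, and let $N$ have the directional derivative $(\eta,k)\mapsto N'(\eta,k)$ at $(\bar y,\bar\ell)$. Then, for all $\eta\in W$ and $k\in U$,*
$$\limsup_{\tau\searrow0}\Big\|\frac{S(\bar\ell+\tau k)-\bar y}{\tau}-\eta\Big\|_W\le c\,\|\dot\eta-N'(\eta,k)\|_{\mathbf Y}. \tag{2.3}$$
3. *In this situation, $S$ is Hadamard directionally differentiable at $\bar\ell$, and $S'(\bar\ell;k)$ is the unique solution $\eta\in W$ of $\dot\eta=N'(\eta,k)$.*

*Proof.* For part 1, apply (2.2) to $N(\cdot,\ell_1)$ and $y=S(\ell_2)$. For part 2, apply it to $N(\cdot,\bar\ell+\tau k)$ and $y=\bar y+\tau\eta$, and divide by $\tau$.

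For part 3, note that $N'(\cdot,k)$ inherits the causal Lipschitz estimate from its difference quotients, by passing to a.e. convergent subsequences. So $\dot\eta=N'(\eta,k)$ is uniquely solvable by Lemma 2.2. For its solution the right-hand side of (2.3) vanishes. The Hadamard property follows from part 1. ∎

Under Assumption 2.1, the lemma applies to $N(y,\ell)=f(G(y)+B\ell)$. Given $\bar\ell\in U$, we abbreviate
$$\bar y:=S(\bar\ell),\quad \bar z:=G(\bar y)+B\bar\ell,\quad p:=\partial_yJ(\bar y,\bar\ell),\quad r:=\partial_\ell J(\bar y,\bar\ell).$$
Then $N'(\eta,k)=f'(\bar z;G'(\bar y)\eta+Bk)$.

**Theorem 2.4 (Strong stationarity).** *Let Assumption 2.1 hold and let $\bar\ell$ be a local minimizer of (2.1). Then there is exactly one pair $(\xi,\lambda)\in H^1_T(0,T;Y^*)\times\mathbf Y$ with*
$$-\dot\xi-G'(\bar y)^*\lambda=p, \tag{2.4a}$$
$$\langle\xi(t),f'(\bar z(t);v)\rangle\ge\langle v,\lambda(t)\rangle\quad\forall\,v\in Y^*,\ \text{for a.e. }t, \tag{2.4b}$$
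$$B^*\lambda+r=0. \tag{2.4c}$$

*Proof.* Since $S$ is Lipschitz and $J$ is Fréchet differentiable, local optimality gives
$$\liminf_{\tau\searrow0}\Big\langle p,\frac{S(\bar\ell+\tau k)-\bar y}{\tau}\Big\rangle+\langle r,k\rangle\ge0\qquad\forall\,k\in U. \tag{2.5}$$
Put $\rho:=cT\|p\|_{\mathbf Y^*}$. By (2.3), we obtain the penalized inequality
$$\langle p,\eta\rangle+\langle r,k\rangle+\rho\,\big\|\dot\eta-f'(\bar z;G'(\bar y)\eta+Bk)\big\|_{\mathbf Y}\ge0\qquad\forall\,\eta\in W,\ k\in U. \tag{2.6}$$

*First test.* Taking $\eta=0$ and $\pm k$ gives
$$|\langle r,k\rangle|\le\rho L_f\|Bk\|_{\mathbf Y^*}. \tag{2.7}$$
Thus $Bk\mapsto-\langle r,k\rangle$ is a well-defined bounded linear functional on a dense subspace of $\mathbf Y^*$. It is represented by a unique $\lambda\in\mathbf Y$, and this is (2.4c). Now (2.4a) and $\xi(T)=0$ determine $\xi$ by integration. Integrating by parts, we find
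$$\langle p,\eta\rangle-\langle h,\lambda\rangle=\langle\xi,\dot\eta\rangle-\langle G'(\bar y)\eta+h,\lambda\rangle\qquad\forall\,\eta\in W,\ h\in\mathbf Y^*. \tag{2.8}$$

*Second test.* Since $\langle r,k\rangle=-\langle Bk,\lambda\rangle$, the left-hand side of (2.6) is a continuous function of $Bk$. By density, we may replace $Bk$ by any $h\in\mathbf Y^*$. Given $v\in\mathbf Y^*$, choose
$$\eta:=\int_0^\cdot f'(\bar z;v)\,ds,\qquad h:=v-G'(\bar y)\eta.$$
The penalty term vanishes, and (2.8) yields $\langle\xi,f'(\bar z;v)\rangle\ge\langle v,\lambda\rangle$.

Finally, take $v=\chi_Ev_0$, where $E\subset(0,T)$ is measurable and $v_0$ belongs to a countable dense subset of $Y^*$. This proves the inequality in (2.4b) for all such $v_0$, outside a single null set. Continuity of $f'(\bar z(t);\cdot)$ extends it to $Y^*$. ∎

Part 3 of Lemma 2.3 has not been used so far. It enters in the comparison with B-stationarity.

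**Theorem 2.5 (Equivalence with B-stationarity).** *Let Assumption 2.1 hold and let $\bar\ell\in U$. Then (2.4) has a solution $(\xi,\lambda)\in H^1_T(0,T;Y^*)\times\mathbf Y$ if and only if*
$$\langle p,S'(\bar\ell;k)\rangle+\langle r,k\rangle\ge0\qquad\forall\,k\in U. \tag{2.9}$$

*Proof.* Condition (2.9) is (2.5), which is the only consequence of optimality used above. Conversely, assume (2.4). Put $\eta:=S'(\bar\ell;k)$ and $v:=G'(\bar y)\eta+Bk$, so that $\dot\eta=f'(\bar z;v)$. By (2.4c), (2.8) with $h=Bk$, and (2.4b),
$$\langle p,\eta\rangle+\langle r,k\rangle=\langle\xi,f'(\bar z;v)\rangle-\langle v,\lambda\rangle\ge0.\qquad∎$$

## 3. Viscous history-dependent EVIs

We now deduce [4, Theorems 3.8, 3.11 and Proposition 3.9] from Lemma 2.3. These results concern the evolution
$$R(\mathcal H(y)(t),\eta)-R(\mathcal H(y)(t),\dot y(t))+\langle\mathcal V\dot y(t)-g(y(t),\ell(t)),\eta-\dot y(t)\rangle\ge0 \tag{EVI}$$
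for all $\eta\in Y$ and a.e. $t$. Here $Y$ is any Hilbert space, and $X,Z$ are Banach spaces.

**Assumption 3.1.**

1. $R:X\times Y\to(-\infty,\infty]$ is proper, convex, lower semicontinuous and positively homogeneous in its second argument. For all $\zeta_i\in X$ and $\eta_i\in\operatorname{dom}R(\zeta_i,\cdot)$,
$$R(\zeta_1,\eta_2)-R(\zeta_1,\eta_1)+R(\zeta_2,\eta_1)-R(\zeta_2,\eta_2)\le L_R\|\zeta_1-\zeta_2\|_X\|\eta_1-\eta_2\|_Y.$$
2. $\mathcal H:\mathbf Y\to\mathbf X$ is causally Lipschitz and directionally differentiable.
3. $\mathcal V:Y\to Y^*$ is linear, bounded and symmetric, with $\langle\mathcal V\eta,\eta\rangle\ge\vartheta\|\eta\|_Y^2$ for some $\vartheta>0$.
4. $g:Y\times Z\to Y^*$ is Lipschitz and directionally differentiable.

From now on, projections in $Y^*$ refer to the inner product $\langle\cdot,\mathcal V^{-1}\cdot\rangle$. Following [2, 4], we set
$$\mathcal F(\zeta,\omega):=\mathcal V^{-1}\big(\omega-P_{\partial_2R(\zeta,0)}\,\omega\big).$$

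**Theorem 3.2 (ODE formulation and sensitivity).** *Under Assumption 3.1, (EVI) is equivalent to $\dot y=\mathcal F(\mathcal H(y),g(y,\ell))$. It has a unique solution $S(\ell)\in W$ for each $\ell\in\mathbf Z$, and $S:\mathbf Z\to W$ is Lipschitz.*

*Let $\bar y=S(\bar\ell)$. Suppose that $\mathcal F$, or equivalently $(\zeta,\omega)\mapsto P_{\partial_2R(\zeta,0)}\omega$, is directionally differentiable at $(\mathcal H(\bar y)(t),g(\bar y(t),\bar\ell(t)))$ for a.e. $t$. Then $S$ is Hadamard directionally differentiable at $\bar\ell$, and $S'(\bar\ell;k)$ is the unique solution $\eta\in W$ of*
$$\dot\eta=\mathcal F'\Big(\big(\mathcal H(\bar y),g(\bar y,\bar\ell)\big);\big(\mathcal H'(\bar y;\eta),g'((\bar y,\bar\ell);(\eta,k))\big)\Big).$$

*Proof.* The functional $R(\zeta,\cdot)$ is proper, lower semicontinuous and sublinear. Its conjugate is therefore $I_M$, where $M:=\partial_2R(\zeta,0)$. For $a\in Y$ and $\mu:=\omega-\mathcal Va$, it follows that
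$$\mu\in\partial_2R(\zeta,a)\iff\mathcal V^{-1}(\omega-\mu)\in\partial I_M(\mu)\iff\mu=P_M\omega\iff a=\mathcal F(\zeta,\omega).$$
This proves the first assertion.

Let $a_i=\mathcal F(\zeta_i,\omega_i)$ for $i=1,2$. Test the subgradient inequality at $a_1$ with $a_2$ and vice versa, and add. This gives
$$\vartheta\|a_1-a_2\|_Y\le\|\omega_1-\omega_2\|_{Y^*}+L_R\|\zeta_1-\zeta_2\|_X.$$
So $\mathcal F$ is Lipschitz. The remaining claims are Lemma 2.3 for $N(y,\ell)=\mathcal F(\mathcal H(y),g(y,\ell))$, together with the chain rule. ∎

## 4. Strong stationarity for two damage models with fatigue

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $Q:=(0,T)\times\Omega$, and let $\alpha,\beta,\epsilon>0$. The control space is $U:=L^2(Q)=L^2(0,T;L^2(\Omega))$.

**Assumption 4.1.**

1. The history operator $H:L^2(Q)\to L^2(Q)$ is Gâteaux differentiable, and for all $y_1,y_2$ and a.e. $t$,
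$$\|H(y_1)(t)-H(y_2)(t)\|_{L^2(\Omega)}\le L_H\int_0^t\|y_1-y_2\|_{L^2(\Omega)}\,ds.$$
2. The degradation function $\kappa:\mathbb R\to\mathbb R$ is Lipschitz and differentiable.

This assumption is in force throughout the section. It makes $K:=\kappa\circ H$ causally Lipschitz and Gâteaux differentiable on $L^2(Q)$.

Both models use the dissipation
$$\mathcal R_\epsilon(\zeta,\eta):=\int_\Omega\kappa(\zeta)\,\eta\,dx+\tfrac12\langle\mathcal V\eta,\eta\rangle+I_{\mathcal C}(\eta),\qquad\mathcal C:=\{\eta\in Y:\eta\ge0\text{ a.e.}\}.$$
In the first model, $Y=H^1_0(\Omega)$ and $\mathcal V=-\epsilon\Delta$. In the second, $Y=L^2(\Omega)$ and $\mathcal V=\epsilon\,\mathbb I$.

We recall Moreau's decomposition [12]. If $M$ is a closed convex cone in a Hilbert space and $x=a+b$, then
$$a\in M,\ \ b\in M^\circ,\ \ (a,b)=0\quad\iff\quad a=P_Mx\quad\iff\quad b=P_{M^\circ}x.$$
Now $\partial_2\mathcal R_\epsilon(\zeta,a)=\kappa(\zeta)+\mathcal Va+\partial I_{\mathcal C}(a)$. The inclusion $b\in\partial I_{\mathcal C}(a)$ means that $a\in\mathcal C$, $b\in\mathcal C^\circ$ and $\langle b,a\rangle=0$. Using $\mathcal V$ as the Riesz map, we conclude that
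$$\omega\in\partial_2\mathcal R_\epsilon(\zeta,a)\iff a=f(\omega-\kappa(\zeta)),\qquad f:=\mathcal V^{-1}(\mathbb I-P_{\mathcal C^\circ}). \tag{4.1}$$
The map $f$ is Lipschitz because projections are. Note also that $\mathcal C^\circ=\partial I_{\mathcal C}(0)$.

### 4.1. The single-field model ($H^1_0$-viscosity)

The stored energy is $\frac\alpha2\|\nabla q\|^2_{L^2(\Omega)}-\langle\ell(t),q\rangle$, so the damage $q\in H^1_0(0,T;H^1_0(\Omega))$ obeys
$$\alpha\Delta q(t)+\ell(t)\in\partial_2\mathcal R_\epsilon(H(q)(t),\dot q(t))\quad\text{for a.e. }t. \tag{4.2}$$
For a Fréchet differentiable $\mathcal J:L^2(0,T;H^1(\Omega))\times L^2(Q)\to\mathbb R$, we consider
$$\min_{\ell\in L^2(Q)}\mathcal J(q,\ell)\quad\text{s.t. (4.2)}. \tag{P}$$

We first compute $f'$. The result is a case of the theorem of Mignot [11] and Haraux [9] on polyhedric sets. For completeness, we adapt their argument to obtain the required dual form directly.

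**Lemma 4.2.** *For $\omega\in H^{-1}(\Omega)$, let $a:=f(\omega)$, $b:=P_{\mathcal C^\circ}\omega$ and*
$$\mathcal T(\omega):=\overline{\mathbb R^+(\mathcal C^\circ-b)}\cap a^\perp\subset H^{-1}(\Omega).$$
*Then $f$ is directionally differentiable at $\omega$, with $f'(\omega;v)=\mathcal V^{-1}(\mathbb I-P_{\mathcal T(\omega)})v$.*

*Proof.* Give $H^1_0(\Omega)$ the inner product $(\cdot,\cdot):=\langle\mathcal V\cdot,\cdot\rangle$ and identify it with its dual through $\mathcal V$. The set $\mathcal T:=\mathcal T(\omega)$ is a closed convex cone. By its definition, $\mathcal T^\circ$ contains $\mathbb Ra$ and $\mathcal C\cap b^\perp$.

Write the Moreau decomposition of $\omega+\tau v$ as $(a+\tau u_\tau)+(b+\tau m_\tau)$, so that $u_\tau+m_\tau=v$. The two parts lie in $\mathcal C$ and $\mathcal C^\circ$ and are orthogonal. Hence
$$(u_\tau,b)\le0,\qquad(a,m_\tau)\le0,\qquad\tau(u_\tau,m_\tau)=-(u_\tau,b)-(a,m_\tau). \tag{4.3}$$
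In particular, $(u_\tau,m_\tau)\ge0$ and $\|u_\tau\|^2+\|m_\tau\|^2\le\|v\|^2$. Let $(u,m)$ be a weak limit along a sequence $\tau\searrow0$. Then (4.3) gives $(u,b)=(a,m)=0$. Since $m_\tau\in\mathbb R^+(\mathcal C^\circ-b)$, we obtain $m\in\mathcal T$.

Next we show that $u\in\mathcal T^\circ$. As $a+\tau u_\tau\ge0$, both $u_\tau^-$ and $a/\tau-u_\tau^-$ lie in $\mathcal C$. The functional $b$ is nonpositive on each and zero on their sum, so it vanishes on both. Therefore
$$-u_\tau^-=(a/\tau-u_\tau^-)-a/\tau\in\mathcal T^\circ\cap b^\perp.$$
The functions $u_\tau^-$ are bounded in $H^1_0(\Omega)$ and converge to $u^-$ in $L^2(\Omega)$ by Rellich's theorem. So they converge weakly in $H^1_0(\Omega)$, and $-u^-\in\mathcal T^\circ\cap b^\perp$. It follows that $u^+=u+u^-\in\mathcal C\cap b^\perp$, and hence $u=u^+-u^-\in\mathcal T^\circ$.

Thus $(u,m)\le0$, and
$$\limsup\big(\|u_\tau\|^2+\|m_\tau\|^2\big)\le\|v\|^2=\|u+m\|^2\le\|u\|^2+\|m\|^2.$$
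By weak lower semicontinuity, equality holds throughout. So the convergence is strong and $(u,m)=0$. Moreau's decomposition gives $u=v-P_{\mathcal T}v$, independently of the chosen sequence. ∎

**Theorem 4.3 (Strong stationarity for the single-field model).** *Let $\bar\ell$ be a local minimizer of (P) with state $\bar q$, and put $\bar z:=\alpha\Delta\bar q+\bar\ell-K(\bar q)$. Then there are unique $\xi\in H^1_T(0,T;H^{-1}(\Omega))$ and $\lambda\in L^2(0,T;H^1_0(\Omega))$ with*
$$-\dot\xi-\alpha\Delta\lambda+K'(\bar q)^*\lambda=\partial_q\mathcal J(\bar q,\bar\ell), \tag{4.4a}$$
$$\big\langle\xi(t),\tfrac1\epsilon(-\Delta)^{-1}(\mathbb I-P_{\mathcal T(\bar z(t))})v\big\rangle\ge\langle v,\lambda(t)\rangle\quad\forall\,v\in H^{-1}(\Omega),\ \text{for a.e. }t, \tag{4.4b}$$
$$\lambda+\partial_\ell\mathcal J(\bar q,\bar\ell)=0. \tag{4.4c}$$
*Moreover, the solution map $S$ of (4.2) is well defined and directionally differentiable. For an arbitrary $\bar\ell\in L^2(Q)$, system (4.4) is solvable if and only if*
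$$\partial_q\mathcal J(\bar q,\bar\ell)S'(\bar\ell;k)+\partial_\ell\mathcal J(\bar q,\bar\ell)k\ge0\qquad\forall\,k\in L^2(Q).$$

*Proof.* Let $G(q):=\alpha\Delta q-K(q)$, and let $B$ be the dense embedding of $L^2(Q)$ into $L^2(0,T;H^{-1}(\Omega))$. By (4.1), problem (P) is (2.1) with these data. Assumption 2.1 holds by Assumption 4.1 and Lemma 4.2, and (2.4) reads (4.4). Apply Lemma 2.3 and Theorems 2.4 and 2.5. ∎

### 4.2. The two-field model ($L^2$-viscosity)

The stored energy is now
$$\mathcal E(t,\varphi,d):=\tfrac\alpha2\|\nabla\varphi\|_{L^2(\Omega)}^2+\tfrac\beta2\|\varphi-d\|_{L^2(\Omega)}^2-\langle\ell(t),\varphi\rangle.$$
The states $d\in H^1_0(0,T;L^2(\Omega))$ and $\varphi\in L^2(0,T;H^1(\Omega))$ satisfy, for a.e. $t$,
$$\varphi(t)\in\operatorname*{arg\,min}_{H^1(\Omega)}\mathcal E(t,\cdot,d(t)),\qquad-\partial_d\mathcal E(t,\varphi(t),d(t))\in\partial_2\mathcal R_\epsilon(H(d)(t),\dot d(t)). \tag{4.5}$$
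For a Fréchet differentiable $\mathcal J:L^2(Q)\times L^2(0,T;H^1(\Omega))\times L^2(Q)\to\mathbb R$, we consider
$$\min_{\ell\in L^2(Q)}\mathcal J(d,\varphi,\ell)\quad\text{s.t. (4.5)}. \tag{Q}$$
In this subsection, $\Delta:H^1(\Omega)\to H^1(\Omega)^*$ is the weak Neumann Laplacian. Derivatives of $\mathcal J$ are taken at $(\bar d,\bar\varphi,\bar\ell)$.

**Theorem 4.4 (Strong stationarity for the two-field model).** *Let $\bar\ell$ be a local minimizer of (Q) with states $(\bar d,\bar\varphi)$, and put $\bar z:=\beta(\bar\varphi-\bar d)-K(\bar d)$. Then there are unique $\xi\in H^1_T(0,T;L^2(\Omega))$, $w\in L^2(0,T;H^1(\Omega))$ and $\lambda\in L^2(Q)$ with*
$$-\dot\xi-\beta(w-\lambda)+K'(\bar d)^*\lambda=\partial_d\mathcal J, \tag{4.6a}$$
$$-\alpha\Delta w+\beta(w-\lambda)=\partial_\varphi\mathcal J, \tag{4.6b}$$
$$\lambda=\tfrac1\epsilon\chi_{\{\bar z>0\}}\xi\ \text{ a.e. on }\{\bar z\ne0\},\qquad0\le\lambda\le\tfrac1\epsilon\xi\ \text{ a.e. on }\{\bar z=0\}, \tag{4.6c}$$
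$$w+\partial_\ell\mathcal J=0. \tag{4.6d}$$
*Moreover, the solution map $\mathcal S:\ell\mapsto(d,\varphi)$ of (4.5) is well defined and directionally differentiable. For an arbitrary $\bar\ell\in L^2(Q)$, system (4.6) is solvable if and only if*
$$\partial_{(d,\varphi)}\mathcal J\;\mathcal S'(\bar\ell;k)+\partial_\ell\mathcal J\;k\ge0\qquad\forall\,k\in L^2(Q). \tag{4.7}$$

*Proof.* By the Lax–Milgram lemma, $A:=-\alpha\Delta+\beta\,\mathbb I$ is a symmetric isomorphism from $H^1(\Omega)$ onto its dual. The first condition in (4.5) says that $\varphi=A^{-1}(\beta d+\ell)$. We eliminate $\varphi$ and use (4.1). Problem (Q) then becomes (2.1) with $Y=Y^*=L^2(\Omega)$ and
$$f=\tfrac1\epsilon\max(\cdot,0),\qquad B=\beta A^{-1}:L^2(Q)\to L^2(Q),$$
$$G(d)=\beta Bd-\beta d-K(d),\qquad J(d,\ell)=\mathcal J\big(d,A^{-1}(\beta d+\ell),\ell\big).$$
The operator $B$ is self-adjoint and injective, so its range is dense. Thus Assumption 2.1 holds. Lemma 2.3 gives the claims on $\mathcal S$, and (2.9) is (4.7) by the chain rule. In view of Theorems 2.4 and 2.5, it remains to identify (2.4) with (4.6).

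We have $p=\partial_d\mathcal J+\beta A^{-1}\partial_\varphi\mathcal J$ and $r=\partial_\ell\mathcal J+A^{-1}\partial_\varphi\mathcal J$. Equation (4.6b) merely defines $w=A^{-1}(\beta\lambda+\partial_\varphi\mathcal J)$. With this $w$,
$$B^*\lambda+r=w+\partial_\ell\mathcal J,\qquad p+G'(\bar d)^*\lambda=\partial_d\mathcal J+\beta(w-\lambda)-K'(\bar d)^*\lambda.$$
So (2.4c) is (4.6d), and (2.4a) is (4.6a). Finally, we have pointwise
$$\xi\,f'(\bar z;v)-\lambda v=\big(\tfrac1\epsilon\chi_{\{\bar z\ge0\}}\xi-\lambda\big)v^++\big(\lambda-\tfrac1\epsilon\chi_{\{\bar z>0\}}\xi\big)v^-.$$
Hence (2.4b) holds if and only if both brackets are nonnegative a.e. in $Q$. This is (4.6c). ∎

**Remark 4.5.** Estimating the state in terms of $\|k\|_{L^2(0,T;H^1(\Omega)^*)}$ only yields $\lambda\in L^2(0,T;H^1(\Omega)^*)$. This is too weak for (4.6c), and it is the reason for the smoothing in [4]. The bound (2.7) involves instead the weaker norm $\|A^{-1}k\|_{L^2(Q)}$, because the load acts on $d$ only through $A^{-1}\ell$. By duality, this sharper bound is exactly the statement $\lambda\in L^2(Q)$.
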